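\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
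\newcommand{\bO}{\bm{O}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}

\title{Queue-Size Scaling for Single-Hop Switched Networks\\ via Sampling Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the queue sizes achievable in any single-hop switched network with a down-closed family of $0$--$1$ schedules and independent Bernoulli arrivals of known rates. The \emph{threshold} of a rate vector $\blam$ is the least $\tau$ such that, from a Poisson sample with mean $\tau\blam$, one can select a single schedule with mean at least $\blam$. We give a policy under which, at arrival rates $\rho\blam$ with $\rho<1$ and from an empty start, every queue $i$ has expected size at most $200\tau^2\lambda_i/(1-\rho)$ at all times. The network enters this bound only through $\tau$. For large $\tau$ and $\rho$ near $1$, the bound is optimal in the worst case, up to the constant. Conversely, low delay forces a small threshold at slightly lower rates.

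As an application, consider a switch with uniform traffic in which each packet needs one port from each of $r$ groups of $n$ ports. For every fixed $r\ge2$, we obtain an expected total queue size of $O\big(\frac{n}{1-\rho}\log^2\frac{2}{1-\rho}\big)$ over all $n$ and $\rho$. For $n\ge 2$ and $\rho\ge1/2$ this is optimal up to the squared logarithm. The case $r=2$ is the input-queued switch. Our main tool is an online procedure that turns unserved packets back into an exact Poisson stream. We do not claim that the policy is computationally efficient.
\end{abstract}

\section{Introduction}\label{sec:intro}

A single-hop switched network is a collection of queues that operate in discrete time, together with a list of \emph{schedules}: the sets of queues that may be served simultaneously. In each slot a policy picks a schedule, and one packet leaves from each of its queues. The best-known example is the $n\times n$ input-queued switch, whose schedules are the matchings between $n$ inputs and $n$ outputs. The model also covers wireless interference, and jobs that must hold several resources at once. It has long been known which arrival rates can be stabilized \cite{TE}. Much less is known about how small the queues can be kept when the network is large and its load $\rho$ is close to $1$.

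Work on this question has concentrated on the input-queued switch. Shah, Tsitsiklis and Zhong \cite{STZ11} conjectured that its optimal expected total queue size has order $n/(1-\rho)$. This order is attained when $1-\rho$ is a sufficiently small power of $1/n$ \cite{SWZ,MS}. For other loads, write $f=\max\{n,1/(1-\rho)\}$. Batching gives $O(n(1-\rho)^{-2}\log n)$ \cite{NMC}, and under uniform traffic one can do better by serving a batch before it is complete \cite{STZ16,WS}. Xu and Zhong \cite{XZ} obtained $O(n(1-\rho)^{-4/3}\log f)$ by showing that a random queue matrix has a large \emph{lower envelope}, that is, it contains a sum of many perfect matchings. Recently, Ameen and Wang \cite{AW} used such envelopes recursively to replace $4/3$ by any fixed exponent above $1$. The conjecture was left open there even up to logarithmic factors.

These batching results depend on the max-flow min-cut theorem and on K\H{o}nig's edge-coloring theorem. Neither is available once a packet needs three resources instead of two. For general networks, Shah, Walton and Zhong \cite{SWZ} proved a bound of order $J/(1-\rho)+KN$ under Poisson arrivals. Here $N$ is the number of queues, $K$ is the largest size of a schedule, and $J$ is the number of inequalities needed to describe the capacity region. Both terms can be far larger than the total arrival rate divided by $1-\rho$.

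Xu and Zhong conclude by observing that the queue size under a batching policy is set by the number of arrivals it must wait for before they become regular enough to be served without waste. We show that a much weaker kind of regularity is enough, and that it is enough in every network: \emph{a random batch only needs to contain one good schedule}. Let $\tau$ be the batch length needed to select one schedule with mean at least $\blam$ (Definition \ref{def:threshold}). For independent Bernoulli arrivals and down-closed $0$--$1$ schedules, we prove the following.

\begin{enumerate}
\item At rates $\rho\blam$, some policy keeps the expected size of each queue $i$ below $200\tau^2\lambda_i/(1-\rho)$ (Theorem \ref{thm:main}). No symmetry or polyhedral structure is assumed.
\item The threshold can be bounded by a first-moment calculation. If $\blam$ is the mean of a $\kappa$-spread random schedule, the same bound holds with $O(\kappa\log\frac{2}{1-\rho})$ in place of $\tau$ (Theorem \ref{thm:spread}).
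\item A small threshold at slightly lower rates is necessary for low delay (Theorem \ref{thm:converse}). Moreover, for $\tau\ge12$ and $\rho\ge15/16$, the factor $\tau^2/(1-\rho)$ cannot be improved in general (Theorem \ref{thm:tight}).
\end{enumerate}

For the input-queued switch with uniform traffic, this proves the conjectured scaling up to a factor $\log^2\frac{2}{1-\rho}$, which does not depend on $n$. The same holds for any fixed number $r$ of resources per packet, where the schedules are hypergraph matchings (Corollary \ref{cor:switch}). For $r\ge3$ we know of no earlier bound of comparable strength. Table \ref{tab:bounds} gives a comparison. When $r=2$ and $1/(1-\rho)\ge n^2$, the bound of \cite{SWZ} remains better than ours by the squared logarithm.

\begin{table}[h]
\centering
\caption{Upper bounds on the expected total queue size under uniform traffic, with $r$ resources per packet and $\eps=1-\rho$. For $\rho\ge1/2$ the lower bound is $\Omega(n/\eps)$.}
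\label{tab:bounds}
\medskip
\begin{tabular}{|c|c|c|}
\hline
System & Scaling & Reference\\ \hline
$r=2$ & $O(n\eps^{-1}+n^3)$ & \cite{SWZ}\\
$r=2$ & $O(n\eps^{-4/3}\log f)$ & \cite{XZ}\\
$r=2$ & $O(n^{5/4}\eps^{-1}\log f)$ & \cite{WS}\\
$r=2$ & $O(n\eps^{-1-\delta}\log f)$, any fixed $\delta>0$ & \cite{AW}\\ \hline
any fixed $r\ge2$ & $O(n\eps^{-1}\log^2(2/\eps))$ & Corollary \ref{cor:switch}\\ \hline
\end{tabular}
\end{table}

The difficulty is that one schedule may use only a $1/\tau$ fraction of its batch. The other packets have been inspected, so they are no longer a fresh random sample. Our key step is a \emph{recycling theorem} (Theorem \ref{thm:recycle}). If schedules are chosen by a priority rule, then the leftovers of successive batches can be regrouped online, with a few dummy packets added, into batches that are \emph{exactly} independent and Poisson. The cost of regrouping is governed by a family of one-dimensional queues, whatever the network.

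Several ingredients come from earlier work. Passing leftovers down a sequence of levels is the design of \cite{AW}, the policy closest to ours; there, each intermediate level also receives fresh arrivals and is analyzed through graph factors. Turning a point process into a Poisson process by deleting and adding points according to its conditional intensity is known in statistics as super-thinning \cite{CSV}. We cannot delete packets, so we store them and release them later. Online sprinkling \cite{FV} is a related way to economize on randomness when packing hypergraph matchings. Our definition of the threshold and the duality in Lemma \ref{lem:priority} parallel those for contention resolution schemes \cite{CVZ}. Spread measures come from work on the Kahn--Kalai conjecture \cite{FKNP,PP}, and we use a theorem of Pham \cite{Pham} to pass from spread to thresholds. Theorem \ref{thm:main} does not depend on that theorem.

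Our policy has two limitations. Like those of \cite{XZ,AW}, it must know the arrival rates. Unlike them, it solves optimization and counting problems that may be intractable. The results therefore concern what is achievable, without regard to running time.

\subsection{Organization}
Section \ref{sec:model} defines the model and the threshold. Section \ref{sec:main} states the results and outlines the policy, and Section \ref{sec:prelim} lists the facts that we quote. Section \ref{sec:residual} proves the recycling theorem. The policy is specified in Section \ref{sec:policy} and analyzed in Section \ref{sec:analysis}. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:discussion} some open questions.

\subsection{Notation}
Vectors are in boldface, and inequalities between them are coordinatewise. We write $[N]=\{1,\dots,N\}$, $x^+=\max\{x,0\}$, and $\be_i$ for the $i$th unit vector. For $\bq\in\mathbb Z_+^N$, let $|\bq|=\sum_iq_i$ and $\bq!=\prod_iq_i!$. We view $\bq$ as a collection of packets, $q_i$ of them of \emph{type} $i$, and we identify $0$--$1$ vectors with subsets of $[N]$. The law of a vector of independent Poisson variables with means $x_i$ is denoted $\Poi(\bx)$.

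\section{Switched Network Model}\label{sec:model}

There are $N$ queues and a nonempty set $\cS\subseteq\{0,1\}^N$ of schedules. We assume that $\cS$ is \emph{down-closed}: every subset of a schedule is a schedule. Slot $t=1,2,\dots$ occupies the time interval $(t-1,t]$, and the packets $\bA(t)$ arrive at its end. The variables $A_i(t)$ are independent and Bernoulli, with means $a_i\in(0,1]$. Let $\bQ(t)$ be the vector of queue sizes when slot $t$ begins. A policy chooses $\bsig(t)\in\cS$ with $\bsig(t)\le\bQ(t)$, and
\[
\bQ(1)=\bm 0,\qquad \bQ(t+1)=\bQ(t)-\bsig(t)+\bA(t).
\]
The choice may depend on the rates, on $\bA(1),\dots,\bA(t-1)$, and on independent randomness. In view of Little's law, we define the \emph{optimal delay} by
\[
D^*(\ba)=\inf_{\text{policies}}\ \sup_{t,\,i}\ \frac{\EE[Q_i(t)]}{a_i}.
\]

Our bounds involve a static quantity. For $\bx,\bw\ge\bm0$, let
\[
H(\bx,\bw)=\EE\big[\max\{\bw\cdot\bsig:\ \bsig\in\cS,\ \bsig\le\bB\}\big],\qquad \bB\sim\Poi(\bx).
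\]

\begin{definition}\label{def:threshold}
The \emph{threshold} of a vector $\blam$ with positive entries is
\[
\tau(\blam)=\inf\{\tau>0:\ H(\tau\blam,\bw)\ge\bw\cdot\blam\ \text{ for all }\bw\ge\bm0\},
\]
with $\inf\emptyset=\infty$.
\end{definition}

By Lemma \ref{lem:priority} below, the condition holds exactly when some randomized rule selects from $\bB\sim\Poi(\tau\blam)$ a schedule $\bS\le\bB$ with $\EE[\bS]\ge\blam$.

The function $H$ is continuous and nondecreasing in $\bx$, so a finite infimum $\tau=\tau(\blam)$ is attained. Taking $\bw=\be_i$ gives $\lambda_i\le1-\exp(-\tau\lambda_i)$. Hence
\begin{equation}\label{eq:basic}
\tau>1,\qquad \lambda_i<1,\qquad \log\frac1{1-\lambda_i}\le\tau\lambda_i .
\end{equation}
If each packet of $\bB$ is kept independently with probability $\gamma$, the surviving part of an optimal schedule is still a schedule. This thinning argument shows that
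\begin{equation}\label{eq:thin}
H(\gamma\bx,\bw)\ge\gamma H(\bx,\bw),\qquad 0\le\gamma\le1 .
\end{equation}

\section{Main Results and Policy Overview}\label{sec:main}

All statements refer to the model of Section \ref{sec:model}, and all rate vectors have positive entries.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Suppose that $\tau=\tau(\blam)<\infty$ and that the arrival rates are $\rho\blam$, with $\rho\in(0,1)$. There is a policy under which, for every queue $i$ and every slot $t$,
\[
\EE[Q_i(t)]\le\frac{200\,\tau^2\lambda_i}{1-\rho}.
\]
\end{theorem}

Here $\rho$ is the load relative to a vector with finite threshold. A vector on the boundary of the capacity region may have infinite threshold. The next theorem applies to such vectors as well.

\begin{definition}
The vector $\blam$ is \emph{$\kappa$-spread} if there is a random schedule $\bS$ with $\EE[\bS]=\blam$ and
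\[
\PP(G\subseteq\bS)\le\prod_{i\in G}(\kappa\lambda_i)\qquad\text{for all }G\subseteq[N].
\]
\end{definition}

\begin{theorem}\label{thm:spread}
There is an absolute constant $c$ with the following property. If $\blam$ is $\kappa$-spread and the arrival rates are $\rho\blam$, with $\rho\in(0,1)$, then some policy satisfies
\begin{equation}\label{eq:spread}
\EE[Q_i(t)]\le\frac{c\,\kappa^2\lambda_i}{1-\rho}\,\log^2\frac2{1-\rho}\qquad\text{for all }i,t.
\end{equation}
If $\cS$ consists of the independent sets of a matroid, then \eqref{eq:spread} can be achieved with $\kappa$ replaced by $1$, for every $\blam$ in the convex hull of $\cS$.
\end{theorem}

The \emph{$r$-resource switch} has one queue for each tuple in $[n]^r$. A set of tuples is a schedule if any two of them differ in every coordinate. Under \emph{uniform traffic} with load $\rho$, every queue has arrival rate $\rho/n^{r-1}$.

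\begin{corollary}\label{cor:switch}
For all $n,r\ge2$ and $\rho\in(0,1)$, the $r$-resource switch with uniform traffic satisfies
\[
\frac{\rho\, n}{4(1-\rho)}\ \le\ \inf_{\text{\rm policies}}\ \sup_t\ \EE\Big[\sum_iQ_i(t)\Big]\ \le\ \frac{c\,\exp(2r)\,n}{1-\rho}\,\log^2\frac2{1-\rho}.
\]
\end{corollary}

The last two results show that the threshold cannot be avoided, and that Theorem \ref{thm:main} has the right dependence on it.

\begin{theorem}\label{thm:converse}
For every network, every arrival rate vector $\ba$, and every $\delta\in(0,1/2]$,
\[
\frac{\delta}{12}\,\tau\big((1-\delta)\ba\big)\ \le\ D^*(\ba)\ \le\ \frac{450}{\delta}\,\tau\big((1+\delta)\ba\big)^2 .
\]
\end{theorem}

Thus a family of networks has bounded optimal delay at every fixed load below $1$ if and only if it has bounded thresholds at every fixed load below $1$.

\begin{theorem}\label{thm:tight}
For every $\tau\ge12$ and $\rho\in[15/16,1)$, there are a network and a vector $\blam$ with $\tau(\blam)\le\tau$ such that, at arrival rates $\rho\blam$, every policy satisfies
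\[
\sup_t\ \EE\Big[\sum_iQ_i(t)\Big]\ge 2^{-12}\,\frac{\tau^2\sum_i\lambda_i}{1-\rho}.
\]
\end{theorem}

\subsection{Policy overview}

The policy is a chain of stages, which exist only in the scheduler's bookkeeping. A stage receives a Poisson stream and cuts it into batches with mean $\tau\blam$. From each batch it selects one schedule for service. It puts the other packets in a \emph{reservoir}, from which a new Poisson stream is drawn for the next stage. Packets never return to an earlier stage. We can therefore analyze each stage separately, although the stages are strongly dependent.

To keep its reservoir small, a stage lets the outgoing stream be slightly faster than the leftovers, and fills the difference with dummy packets. A surplus of $\delta\blam$ per batch keeps the mean content of the reservoir below $\tau\blam/(2\delta)$. Dummy packets use up service opportunities, so we take $\delta$ of order $1-\rho$. Each stage slows the stream by a factor of about $1-1/\tau$, so about $\tau$ stages carry most of the traffic. This accounts for the factor $\tau^2/(1-\rho)$.

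The later stages carry little traffic and can afford to be inefficient. They use a larger $\delta$, and eventually smaller batches. Their contents then form a convergent series, and no dependence on $N$ appears.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Kingman's bound.} We use the following form of the bound in \cite{Kingman}. It holds at finite times because the recursion, started from zero, increases stochastically to its stationary law.

\begin{theorem}\label{thm:kingman}
Let $X_1,X_2,\dots$ be i.i.d.\ with finite variance, and let $c>\EE[X_1]$. If $W_0=0$ and $W_k=(W_{k-1}+X_k-c)^+$, then for all $k$,
\[
\EE[W_k]\le\frac{\Var(X_1)}{2(c-\EE[X_1])}.
\]
\end{theorem}

\paragraph{Stochastic intensities.} An adapted counting process $X$ on $[0,1)$ has \emph{intensity} $\theta$ if $\theta$ is predictable and $X(s)-\int_0^s\theta(u)\,du$ is a martingale. We use two standard rules \cite[Chapters II and VIII]{Bremaud}. First, passing to a smaller filtration to which $X$ is adapted replaces the intensity by its conditional expectation. Second, suppose that each point carries an independent mark, revealed with the point, and that the mark is used to keep a point at $s$ with a predictable probability $\pi(s)$. Then the kept points have intensity $\pi\theta$. We also need the multivariate form of Watanabe's theorem \cite[Chapter II]{Bremaud}.

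\begin{theorem}\label{thm:watanabe}
Suppose that finitely many counting processes have deterministic constant intensities with respect to a common filtration, and that almost surely no two of them jump together. Then they are independent Poisson processes.
\end{theorem}

\paragraph{Selector processes.} Let $X$ be a finite set. A family $\cH\subseteq2^X$ is \emph{$p$-small} if there is a family $\mathcal G\subseteq2^X$ with $\sum_{G\in\mathcal G}p^{|G|}\le1/2$ such that every member of $\cH$ contains a member of $\mathcal G$. The following is Theorem 1.4 of Pham \cite{Pham}, with a weaker probability bound.

\begin{theorem}\label{thm:pham}
There is an absolute constant $c_0\ge2$ with the following property. Let $m$ be a positive integer, let $0<p<1/(c_0m)$, and suppose that $\cH\subseteq 2^X$ is not $p$-small. For each $F\in\cH$, let $\omega_F$ be a probability measure on $F$. Let $Y$ contain each element of $X$ independently with probability $c_0mp$. Then, with probability at least $1/3$, some $F\in\cH$ has $\omega_F(F\cap Y)\ge1-2^{-m}$.
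\end{theorem}

\section{Residuals of Random Batches}\label{sec:residual}

We first isolate the property of the leftover packets that allows them to be recycled.

\begin{definition}\label{def:bounded}
Let $\bR$ be a random vector in $\mathbb Z_+^N$, and put $g(\bq)=\bq!\,\PP(\bR=\bq)$. We call $\bR$ \emph{$\bx$-bounded} if
\begin{equation}\label{eq:bounded}
g(\bq+\be_i)\le x_i\,g(\bq)\qquad\text{for all }\bq\text{ and }i.
\end{equation}
\end{definition}

The law $\Poi(\bx)$ satisfies \eqref{eq:bounded} with equality. Removing a schedule by an arbitrary rule can destroy the inequality, so we restrict the rule. A \emph{priority rule} fixes a total order on $\cS$ and selects the first schedule $\bsig$ with $\bsig\le\bB$. One always exists, since $\bm0\in\cS$. A \emph{random priority rule} draws the order independently of $\bB$.

\begin{lemma}\label{lem:priority}
Suppose that $H(\bx,\bw)\ge\bw\cdot\by$ for all $\bw\ge\bm0$, and let $\bB\sim\Poi(\bx)$. There is a random priority rule whose selection $\bS$ has $\EE[\bS]\ge\by$. The \emph{residual} $\bR=\bB-\bS$ of any random priority rule is $\bx$-bounded.
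\end{lemma}

\begin{proof}
Let $\mathcal K$ be the convex hull of the mean selections of the finitely many priority rules. Suppose that $\by$ lies outside the closed convex set $\mathcal K-\mathbb R_+^N$. Then there is a separating vector $\bw$, necessarily nonnegative, with $\bw\cdot\by>\bw\cdot\bz$ for all $\bz\in\mathcal K$. But the rule that lists schedules by decreasing $\bw$-weight has mean weight $H(\bx,\bw)\ge\bw\cdot\by$. This contradiction proves the first claim.

Condition \eqref{eq:bounded} is preserved by mixtures, so for the second claim we may fix the order. Writing $\bS(\cdot)$ for its selection, we have
\[
g(\bq)=\sum_{\bsig\in\cS}\bq!\,\PP(\bB=\bq+\bsig)\,\bm 1\{\bS(\bq+\bsig)=\bsig\}.
\]
Replacing $\bq$ by $\bq+\be_i$ multiplies $\bq!\,\PP(\bB=\bq+\bsig)$ by $x_i(q_i+1)/(q_i+\sigma_i+1)\le x_i$. It cannot increase the indicator: if $\bsig$ comes first among the schedules contained in $\bq+\be_i+\bsig$, then it also comes first among those contained in $\bq+\bsig$.
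\end{proof}

Next, we reveal the packets of an $\bx$-bounded vector $\bR$ in random order. Give each packet an independent uniform \emph{label} in $(0,1)$, and let $\bR(s)$ count, by type, the packets with labels at most $s$. Labels are unrelated to the time in which the network operates. Note that \eqref{eq:bounded} gives $\PP(\bR=\bq)\le\prod_i x_i^{q_i}/q_i!$, so $\bR$ has finite moments.

\begin{lemma}\label{lem:intensity}
In the natural filtration of $\bR(\cdot)$, the process $R_i(\cdot)$ has an intensity $\theta_i(s)$ that is a function of $s$ and $\bR(s-)$. For every $s\in(0,1)$,
\[
0\le\theta_i(s)\le x_i\qquad\text{and}\qquad\EE[\theta_i(s)]=\EE[R_i].
\]
Consequently,
\begin{equation}\label{eq:var}
v_i(\bR):=\int_0^1\Var(\theta_i(s))\,ds\ \le\ x_i\,(x_i-\EE[R_i]).
\end{equation}
\end{lemma}

\begin{proof}
If $\bR$ is known in advance, the intensity is $(R_i-R_i(s-))/(1-s)$. Thus $\theta_i(s)$ is the conditional expectation of this quantity given the past, and its mean is $\EE[R_i]$.

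Given $\bR(s)$, the labels seen so far are uniform on $(0,s]$ and carry no further information about $\bR$. Moreover,
\[
\PP\big(\bR(s)=\bq,\ \bR=\bq+\bz\big)=g(\bq+\bz)\,\frac{s^{|\bq|}}{\bq!}\,\frac{(1-s)^{|\bz|}}{\bz!}.
\]
Hence, when $\bR(s-)=\bq$,
\[
\theta_i(s)=\frac{\sum_{\bz}g(\bq+\bz+\be_i)\,(1-s)^{|\bz|}/\bz!}{\sum_{\bz}g(\bq+\bz)\,(1-s)^{|\bz|}/\bz!}.
\]
The denominator is positive at every state that can be reached, and the ratio is at most $x_i$ by \eqref{eq:bounded}. Finally, $x_i-\theta_i(s)$ lies in $[0,x_i]$, so its second moment is at most $x_i$ times its mean. This gives \eqref{eq:var}.
\end{proof}

We now come to the main result of the section. A \emph{recycler} is a randomized procedure that works in steps. At step $k$ it adds a vector $\bR^k$ of packets to its reservoir, which is initially empty. Without seeing later inputs, it then emits a vector $\bO^k$. This vector consists of packets taken out of the reservoir and of newly created \emph{dummy} packets.

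\begin{theorem}[Recycling]\label{thm:recycle}
Let $\bR^1,\bR^2,\dots$ be independent copies of an $\bx$-bounded vector $\bR$, and let $c_i>\EE[R_i]$ for all $i$. There is a recycler such that
\begin{itemize}
\item[(a)] $\bO^1,\bO^2,\dots$ are independent, each with law $\Poi(\bc)$;
\item[(b)] after every step, the expected number of type-$i$ packets in the reservoir is at most
\[
\frac{v_i(\bR)}{2(c_i-\EE[R_i])}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Construction.} Label the packets of each $\bR^k$ on receipt, and let $\theta_i^k(s)$ be the intensity from Lemma \ref{lem:intensity}. For each type $i$ and each $s\in(0,1)$, set $W_i^0(s)=0$ and
\begin{equation}\label{eq:lindley}
V_i^k(s)=W_i^{k-1}(s)+\theta_i^k(s),\qquad W_i^k(s)=\big(V_i^k(s)-c_i\big)^+ .
\end{equation}
Let $\pi_i^k(s)=c_i/\max\{V_i^k(s),c_i\}$, so that
\begin{equation}\label{eq:split}
\pi_i^kV_i^k=\min\{V_i^k,c_i\},\qquad (1-\pi_i^k)V_i^k=W_i^k .
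\end{equation}
At step $k$, after adding $\bR^k$ to the reservoir, do the following for each $i$.
\begin{itemize}
\item Emit each type-$i$ packet in the reservoir with probability $\pi_i^k(s)$, where $s$ is its label.
\item Sample a Poisson process of \emph{candidates} on $(0,1)$ with rate $c_i$. For a candidate at $s$, emit a type-$i$ dummy packet with label $s$, with probability $(1-V_i^k(s)/c_i)^+$.
\end{itemize}
All coin tosses use fresh randomness. Step $k$ needs only the first $k$ inputs and their labels, so this is a recycler.

\emph{Proof of (a).} The procedure runs in the order of $k$, but we analyze it in the order of the labels. Fix $K$. Attach to each packet and candidate of the first $K$ steps a mark, consisting of $K$ independent uniform variables that implement its coin tosses. Let $\mathcal F_s$ record all these packets and candidates with labels at most $s$, together with their types, steps of origin, labels and marks.

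The inputs, candidates and marks are independent. Hence $R_i^k(\cdot)$ still has intensity $\theta_i^k$ in the filtration $(\mathcal F_s)$, and each type-$i$ candidate process has intensity $c_i$. For $k\le K$, the values $V_i^k(s)$, $W_i^k(s)$ and $\pi_i^k(s)$ are functions of $s$ and $\bR^1(s-),\dots,\bR^k(s-)$. They are therefore predictable.

Consider the type-$i$ packets of $\bR^l$ that remain in the reservoir after step $k\ge l$. By the thinning rule, their labels form a counting process with intensity
\[
\theta_i^l(s)\prod_{h=l}^k\big(1-\pi_i^h(s)\big).
\]
By \eqref{eq:lindley}, \eqref{eq:split} and induction on $k$, these intensities sum over $l\le k$ to $W_i^k(s)$. It follows that the type-$i$ packets available at step $k$ have intensity $V_i^k(s)$, and that those emitted have intensity $\min\{V_i^k(s),c_i\}$. The dummy packets created at step $k$ have intensity $(c_i-V_i^k(s))^+$.

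Adding the last two expressions shows that the labels of the $O_i^k$ emitted packets form a counting process with constant intensity $c_i$. Almost surely all labels are distinct, and no packet is emitted twice. So no two of these $NK$ processes jump together. By Theorem \ref{thm:watanabe}, they are independent Poisson processes. Since $K$ was arbitrary, (a) follows.

\emph{Proof of (b).} We have seen that the type-$i$ packets held after step $k$ have intensity $W_i^k$. Their expected number is thus $\int_0^1\EE[W_i^k(s)]\,ds$. For fixed $i$ and $s$, the variables $\theta_i^1(s),\theta_i^2(s),\dots$ are i.i.d.\ with mean $\EE[R_i]$. Apply Theorem \ref{thm:kingman} to \eqref{eq:lindley} and integrate over $s$.
\end{proof}

\section{Policy Description}\label{sec:policy}

Fix $\blam$, $\tau$ and $\rho$ as in Theorem \ref{thm:main}. Put
\[
\eps=1-\rho,\qquad \eta=\eps/16,\qquad \nu_0=1-\eps/2,\qquad t_0=1 .
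\]
For $j=0,1,\dots$, define
\begin{gather*}
\delta_j=\min\Big\{\frac12,\frac{\eta}{\sqrt{\nu_j}}\Big\},\qquad
\gamma_j=\min\Big\{1,\frac{\sqrt{\nu_j}}{2\eta}\Big\},\qquad
b_j=\frac{\gamma_j\tau}{\nu_j},\\
\nu_{j+1}=\nu_j\Big(1-\frac{1-\delta_j}{\tau}\Big),\qquad t_{j+1}=t_j+b_j .
\end{gather*}
Every $\nu_j$ is positive, because $\tau>1$. Stage $j$ will start at time $t_j$, receive packets at rates $\nu_j\blam$, and form a batch every $b_j$ time units. These times need not be integers. Its mean batch and mean output will be
\begin{equation}\label{eq:xc}
\bx^j=\gamma_j\tau\blam=b_j\nu_j\blam,\qquad
\bc^j=\gamma_j(\tau-1+\delta_j)\blam=b_j\nu_{j+1}\blam .
\end{equation}

By \eqref{eq:thin}, $H(\bx^j,\bw)\ge\gamma_j\,\bw\cdot\blam$ for all $\bw\ge\bm0$. Lemma \ref{lem:priority} gives a random priority rule for $\Poi(\bx^j)$ whose mean selection $\by^j$ satisfies $\by^j\ge\gamma_j\blam$. Call it \emph{rule $j$}. Its residual is $\bx^j$-bounded with mean $\bx^j-\by^j$, and
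\begin{equation}\label{eq:slack}
c_i^j-(x_i^j-y_i^j)=y_i^j-(1-\delta_j)\gamma_j\lambda_i\ge\delta_jy_i^j>0 .
\end{equation}
So Theorem \ref{thm:recycle} provides a recycler for this residual with output law $\Poi(\bc^j)$.

The arrival vectors can be recycled too. They have means $a_i=\rho\lambda_i<\nu_0\lambda_i<1$, and they satisfy \eqref{eq:bounded} with $x_i=a_i/(1-a_i)$.

The policy has three parts. The entrance and each stage use their own independent randomness. A stage treats the dummy packets it receives exactly like real ones, and discards any old labels.

\begin{enumerate}
\item \emph{Entrance.} At each time $k=1,2,\dots$, feed $\bA(k)$ to a recycler with output law $\Poi(\nu_0\blam)$. Deliver each emitted packet to stage $0$ at an independent uniform time in $(k,k+1]$.

\item \emph{Stage $j$, for $j\ge0$.} At each time $u=t_j+kb_j$, $k=1,2,\dots$, form a batch from the packets delivered during $(u-b_j,u]$. Select a schedule by rule $j$, with a freshly drawn order, and set its packets aside. Feed the residual to the recycler of stage $j$. Deliver each emitted packet to stage $j+1$ at an independent uniform time in $(u,u+b_j]$.

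\item \emph{Service.} Serve the real packets of each selected schedule in the slot reserved for it by Lemma \ref{lem:timetable} below. They form a schedule, since $\cS$ is down-closed. Idle in unreserved slots.
\end{enumerate}

The next two lemmas show that there are enough slots for all stages.

\begin{lemma}\label{lem:param}
We have $\sum_{j\ge0}1/b_j\le1$ and $\sum_{j\ge0}\gamma_j/\delta_j\le64\tau/\eps$.
\end{lemma}

\begin{proof}
If $\sqrt{\nu_j}\ge2\eta$, then $\gamma_j=1$ and $\delta_j=\eta/\sqrt{\nu_j}\le1/2$. Otherwise $\delta_j=1/2$ and $\gamma_j=\sqrt{\nu_j}/(2\eta)$. In both cases,
\[
\frac1{\gamma_j(1-\delta_j)}\le1+\frac{4\eta}{\sqrt{\nu_j}},\qquad
\frac{\gamma_j}{\delta_j}=\frac{\sqrt{\nu_j}}{\eta}.
\]
The sequence $\nu_j$ is decreasing, so
\[
\sum_j\frac1{b_j}=\sum_j\frac{\nu_j-\nu_{j+1}}{\gamma_j(1-\delta_j)}
\le\int_0^{\nu_0}\Big(1+\frac{4\eta}{\sqrt z}\Big)dz\le\nu_0+8\eta=1 .
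\]
Also $\nu_{j+1}\le(1-\frac1{2\tau})\nu_j$, whence $\sqrt{\nu_j}\le(1-\frac1{4\tau})^j$. Therefore $\sum_j\gamma_j/\delta_j\le4\tau/\eta=64\tau/\eps$.
\end{proof}

In particular $b_j\ge1$. Hence $t_j\to\infty$, and only finitely many stages have started by any given time.

\begin{lemma}\label{lem:timetable}
Distinct slots can be reserved, deterministically and in advance, for all the selections, so that a selection made by stage $j$ at time $u$ receives a slot $t$ with $u+1<t<u+b_j+2$.
\end{lemma}

\begin{proof}
Spread a unit mass for this selection uniformly over $(u+1,u+1+b_j]$. Call a slot admissible for the selection if it receives a positive part of the mass. There are finitely many admissible slots, and they satisfy the stated inequalities.

The intervals belonging to one stage are disjoint. So each slot receives a total mass of at most $\sum_j1/b_j\le1$. Any $h$ selections thus have at least $h$ admissible slots between them. Hall's theorem, which holds for infinite families of finite sets \cite{Hall}, gives distinct representatives.
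\end{proof}

Since $u<t-1$, each selection is made before its slot begins. The policy is therefore well defined and uses only past arrivals.

\section{Policy Analysis}\label{sec:analysis}

We first check that every stage sees Poisson input, and then count the packets in the system. The last subsection derives Theorem \ref{thm:spread} and Corollary \ref{cor:switch}.

\subsection{The input to each stage}

\begin{lemma}\label{lem:poisson}
For every $j$, the deliveries of the $N$ types to stage $j$ form independent Poisson processes on $(t_j,\infty)$, with rates $\nu_j\lambda_i$.
\end{lemma}

\begin{proof}
Independent Poisson numbers of points with a common mean, placed uniformly in consecutive intervals of equal length, form a Poisson process. So the case $j=0$ follows from Theorem \ref{thm:recycle}(a) at the entrance.

Assume the claim for $j$. By \eqref{eq:xc}, the batches of stage $j$ are i.i.d.\ $\Poi(\bx^j)$. The randomness of the stage is independent of its input, so the residuals are i.i.d.\ with the law for which its recycler was built. By Theorem \ref{thm:recycle}(a), the outputs are i.i.d.\ $\Poi(b_j\nu_{j+1}\blam)$. They are placed uniformly in consecutive intervals of length $b_j$, starting at $t_j+b_j=t_{j+1}$. This is the claim for $j+1$.
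\end{proof}

\subsection{Queue size analysis}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a type $i$ and an integer $t\ge1$. Then $Q_i(t+1)$ is the number of real type-$i$ packets present after all actions at time $t$. We bound it by counting real and dummy packets together.

\emph{Packets at the entrance.} For the Bernoulli vector $\bR=\bA(1)$, the intensity in Lemma \ref{lem:intensity} is
\[
\theta_i(s)=\frac{a_i}{1-a_is}\,\bm1\{R_i(s-)=0\}.
\]
Its second moment is $a_i^2/(1-a_is)$. By \eqref{eq:basic} and $a_i\le\lambda_i$,
\[
v_i(\bA(1))\le a_i\log\frac1{1-a_i}\le\tau\lambda_i^2 .
\]
Since $\nu_0\lambda_i-a_i=\eps\lambda_i/2$, Theorem \ref{thm:recycle}(b) bounds the mean content of the entrance reservoir by $\tau\lambda_i/\eps$. The packets awaiting delivery to stage $0$ belong to the latest output, and contribute at most $\lambda_i$.

\emph{Packets at stage $j$.} These fall into four groups, which we bound using Lemma \ref{lem:poisson}.
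\begin{itemize}
\item[(i)] The batch being collected has mean at most $x_i^j$.
\item[(ii)] The packets awaiting delivery to stage $j+1$ belong to the latest output. Their mean is at most $c_i^j\le x_i^j$.
\item[(iii)] By Lemma \ref{lem:timetable}, a schedule still awaiting service was selected during $(t-b_j-2,t]\subseteq(t-3b_j,t]$. This interval contains at most three selection times, which are deterministic. Their schedules have total mean at most $3x_i^j$.
\item[(iv)] By Theorem \ref{thm:recycle}(b), \eqref{eq:var} and \eqref{eq:slack}, the mean content of the reservoir is at most
\[
\frac{x_i^jy_i^j}{2\delta_jy_i^j}=\frac{x_i^j}{2\delta_j}.
\]
\end{itemize}
As $\delta_j\le1/2$, the four bounds add up to at most $3x_i^j/\delta_j=3\tau\lambda_i\gamma_j/\delta_j$. Lemma \ref{lem:param} and $\tau>1$ now give
\[
\EE[Q_i(t+1)]\le\frac{\tau\lambda_i}{\eps}+\lambda_i+3\tau\lambda_i\cdot\frac{64\tau}{\eps}\le\frac{200\,\tau^2\lambda_i}{\eps}.\qedhere
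\]
\end{proof}

\subsection{From spread to thresholds}

Theorem \ref{thm:pham} concerns a fraction of the weight of some member of a family, whereas we need a fraction of the \emph{mean} weight. We bridge the difference by taking many independent copies of the network. Unequal rates are handled by the standard device of splitting each element into clones.

\begin{proposition}\label{prop:spread}
If $\blam$ is $\kappa$-spread, then for every positive integer $m$ and every $\bw\ge\bm0$,
\begin{equation}\label{eq:capture}
H(c_0\kappa m\blam,\bw)\ge(1-2^{-m})\,\bw\cdot\blam .
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $\bw\cdot\blam>0$. Fix $0<y<\bw\cdot\blam$ and $0<p<1/(c_0m)$. Put $n_i=\lceil\kappa\lambda_i/p\rceil$. For a large integer $M$, let
\[
X=\{(l,i,z):\ l\in[M],\ i\in[N],\ z\in[n_i]\},
\]
and give the element $(l,i,z)$ weight $w_i$.

Take independent copies $\bS^1,\dots,\bS^M$ of the spread schedule. Form a random set $\Phi\subseteq X$ by including, for each $l$ and each $i\in\bS^l$, one element $(l,i,z)$ with $z$ independent and uniform. For every $G\subseteq X$,
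\begin{equation}\label{eq:clone}
\PP(G\subseteq\Phi)\le\prod_{(l,i,z)\in G}\frac{\kappa\lambda_i}{n_i}\le p^{|G|}.
\end{equation}
(The probability is zero if two elements of $G$ share the same $l$ and $i$.)

Let $\cH$ consist of the possible values of $\Phi$ with weight at least $My$. By the law of large numbers, $\PP(\Phi\in\cH)>1/2$ for all large $M$. A union bound and \eqref{eq:clone} then show that $\cH$ is not $p$-small. Apply Theorem \ref{thm:pham}, with $\omega_F$ proportional to the weights on $F$. With probability at least $1/3$, some $F\in\cH$ is such that $F\cap Y$ has weight at least $(1-2^{-m})My$.

Let $Y_l$ be the set of $i$ such that $(l,i,z)\in Y$ for some $z$. Let $Z_l$ be the largest weight of a schedule contained in $Y_l$. Since $\cS$ is down-closed, the $l$th part of $F\cap Y$ projects to a schedule contained in $Y_l$. Hence
\[
\PP\Big(\frac1M\sum_{l=1}^MZ_l\ge(1-2^{-m})y\Big)\ge\frac13 .
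\]
The $Z_l$ are bounded and i.i.d., with a law that does not depend on $M$. Letting $M\to\infty$ gives $\EE[Z_1]\ge(1-2^{-m})y$.

The set $Y_1$ contains each $i$ independently, with probability $1-(1-c_0mp)^{n_i}$. As $p\to0$, this tends to $1-\exp(-c_0\kappa m\lambda_i)$, and so $\EE[Z_1]\to H(c_0\kappa m\blam,\bw)$. Finally, let $y\uparrow\bw\cdot\blam$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spread}]
Let $\eps=1-\rho$, $m=\lceil\log_2(2/\eps)\rceil$ and $\blam'=(1-2^{-m})\blam$. By \eqref{eq:capture}, $\tau(\blam')\le2c_0\kappa m$. The arrival rates equal $\rho'\blam'$, where
\[
1-\rho'=\frac{\eps-2^{-m}}{1-2^{-m}}\ge\frac\eps2 .
\]
Theorem \ref{thm:main}, applied to $\blam'$ and $\rho'$, gives \eqref{eq:spread}.

For matroids we use a calculation from \cite{CCPV}. Let $h(\bq)$ be the largest $\bw$-weight of a schedule contained in $\bq$. This weighted rank function is monotone and submodular. Let $\bB\sim\Poi(u\blam)$, and let $\bS$ be an independent random schedule with mean $\blam$. Then
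\begin{align*}
\frac{d}{du}H(u\blam,\bw)&=\sum_i\lambda_i\,\EE[h(\bB+\be_i)-h(\bB)]\\
&\ge\EE[h(\bB+\bS)-h(\bB)]\ \ge\ \bw\cdot\blam-H(u\blam,\bw).
\end{align*}
Thus $H(u\blam,\bw)\ge(1-\exp(-u))\,\bw\cdot\blam$. This gives \eqref{eq:capture} with $c_0\kappa$ replaced by $1$, and the first paragraph applies.
\end{proof}

\begin{remark}
Conversely, if $\tau(\blam)<\infty$, then $\blam$ is $\tau(\blam)$-spread. Indeed, thin the schedule of Lemma \ref{lem:priority} until its mean is exactly $\blam$; it is still contained in a $\Poi(\tau(\blam)\blam)$ sample. By Theorem \ref{thm:converse}, spread at slightly lower rates is therefore also necessary for low delay.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:switch}]
Let $\bS$ be a uniformly random schedule of size $n$. It is described by $r-1$ independent uniform permutations, and its mean has entries $\lambda_i=n^{1-r}$. It contains a given schedule of size $k$ with probability $((n-k)!/n!)^{r-1}$, and it never contains a set that is not a schedule. Since
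\[
\frac{n!}{(n-k)!}\ge(n!)^{k/n}\ge n^k\exp(-k),
\]
the vector $\blam$ is $\exp(r-1)$-spread. Summing \eqref{eq:spread} over $i$, with $\sum_i\lambda_i=n$, gives the upper bound.

The lower bound is the usual single-port comparison. Under any policy, the total size of the queues with a given first coordinate is at least $Z(t)$, where $Z(1)=0$, $Z(t+1)=(Z(t)-1)^++\xi(t)$, and $\xi(t)$ counts their arrivals. Here $\xi(t)$ has mean $\rho$ and variance $\rho(1-\rho n^{1-r})\ge\rho/2$. The mean of $Z(t)$ increases to the stationary value $\rho/2+\Var(\xi(1))/(2(1-\rho))$. Summing over the $n$ first coordinates completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Low delay forces a small threshold}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
The upper bound is Theorem \ref{thm:main} with $\blam=(1+\delta)\ba$ and $\rho=1/(1+\delta)$, since $200(1+\delta)^2\le450$.

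For the lower bound, suppose that some policy has $\EE[Q_i(t)]\le Da_i$ for all $i$ and $t$. Then $D\ge1$, because $\bQ(2)=\bA(1)$. Put $k=\lceil2D/\delta\rceil\le3D/\delta$. Let each queue be served in order of arrival, and call a packet \emph{prompt} if it leaves in one of the $k$ slots after its arrival.

A packet that arrives by time $T$ and is not prompt is counted in at least $k$ of the vectors $\bQ(1),\dots,\bQ(T+k)$. So the expected number of prompt type-$i$ packets served by time $T+k$ is at least
\[
Ta_i-(T+k)Da_i/k .
\]
Fix $\bw\ge\bm0$. Let $U$ be the set of queues that receive an arrival during $k$ given slots, and let $h$ be the expected largest weight of a schedule contained in $U$. The prompt packets served in any one slot form a schedule among the arrivals of the preceding $k$ slots. Their expected weight is thus at most $h$. Summing over slots and letting $T\to\infty$, we get
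\[
h\ge(1-D/k)\,\bw\cdot\ba\ge(1-\delta/2)\,\bw\cdot\ba .
\]

It remains to compare $U$ with a Poisson sample. We have
\[
1-\exp(-2ka_i)\ge(1-\exp(-k))\big(1-(1-a_i)^k\big).
\]
For $a_i\le1/2$ this follows from $1-a_i\ge\exp(-2a_i)$, and for $a_i>1/2$ it is immediate. So the support of a $\Poi(2k\ba)$ sample stochastically dominates the set obtained by keeping each element of $U$ with probability $1-\exp(-k)$. This probability is at least $1-1/k\ge1-\delta/2$. As in \eqref{eq:thin},
\[
H(2k\ba,\bw)\ge(1-\delta/2)\,h\ge(1-\delta)\,\bw\cdot\ba .
\]
Hence $\tau((1-\delta)\ba)\le2k/(1-\delta)\le12D/\delta$.
\end{proof}

\subsection{Tightness of the main bound}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
Let $\eps=1-\rho$ and $m=\lfloor\tau^2/16\rfloor$, so that $m\ge9$ and $m\ge\tau^2/32$. The network has $M=mn$ disjoint pairs of queues, where $n$ is a large integer. A schedule is any set of queues that meets at most $n$ pairs. Let $\lambda_i=\rho/m$ for all $i$.

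\emph{The threshold.} Take a Poisson sample with mean $x=3/\sqrt m\le1$ in every queue. Both queues of a pair are nonempty with probability $(1-\exp(-x))^2\ge x^2/4\ge2/m$. If $n$ is large enough, then with probability at least $\rho$ there are at least $n$ such pairs. In that case, select $n$ of them uniformly. By symmetry, each queue is selected with probability at least $\rho/m=\lambda_i$. Therefore
\[
\tau(\blam)\le x/\lambda_i=3\sqrt m/\rho\le4\sqrt m\le\tau .
\]

\emph{The queue size.} Each queue has arrival rate $a=\rho^2/m$. Consider a policy with $K=\sup_t\EE[\sum_iQ_i(t)]<\infty$. Its long-run mean number of departures per slot must be $2Ma=2n\rho^2$. Say that a slot \emph{splits} a pair if it serves exactly one of its two queues. In any slot, the numbers of departures and of splits add up to at most $2n$. So the long-run mean number of splits per slot is at most $2n(1-\rho^2)\le4n\eps$.

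Let $L=\lfloor1/(16\eps)\rfloor\ge1/(32\eps)$. Define $\phi(y)=y^2$ for $|y|\le L$, and $\phi(y)=2L|y|-L^2$ otherwise. This function is convex and $2L$-Lipschitz. Let $\Delta_l(t)$ be the difference between the two queue sizes of pair $l$ at the start of slot $t$. Let $\Delta'_l(t)$ be the difference after the service in that slot.

Service changes the difference only if the pair is split, and then by $1$. Arrivals change it by $+1$ or $-1$, each with probability $a(1-a)\ge1/(2m)$. The second difference of $\phi$ is nonnegative, and equals $2$ at integers with $|y|<L$. Hence
\[
\EE[\phi(\Delta_l(t+1))]-\EE[\phi(\Delta_l(t))]\ge\frac1m\,\PP(|\Delta'_l(t)|<L)-2L\,\PP(\text{slot $t$ splits pair $l$}).
\]
Sum over $l$ and average over $t$. Since $\sum_l\EE[\phi(\Delta_l(t))]\le2LK$ for all $t$, we obtain
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{l=1}^M\PP(|\Delta'_l(t)|<L)\le m\cdot2L\cdot4n\eps\le\frac M2 .
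\]
A pair with $|\Delta'_l(t)|\ge L$ holds at least $L$ packets at the start of slot $t$. Thus $K\ge ML/2\ge mn/(64\eps)$. The theorem follows from $m\ge\tau^2/32$ and $\sum_i\lambda_i\le2n$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For single-hop networks with independent Bernoulli arrivals, the existence of a low-delay policy reduces to a static question: how large must a random batch be before it contains one good schedule? The answer determines the optimal delay up to a square, once a small margin in the rates is allowed and paid for as in Theorem \ref{thm:converse}. For switches with uniform traffic, the only combinatorial fact about the network that we needed was the number of perfect matchings containing a given partial matching.

Several questions remain. First, we do not know whether the squared logarithm in Theorem \ref{thm:spread} is needed. Theorem \ref{thm:main} alone cannot remove it, because a batch of length $\tau$ leaves a given port of the switch empty with probability $\exp(-\tau)$. Second, we have not bounded the threshold of an input-queued switch with arbitrary non-uniform rates, so we make no claim about the conjecture of \cite{STZ11} in that case. Third, the recycler evaluates the conditional intensities of Lemma \ref{lem:intensity}. It would be useful to know for which networks this can be done efficiently, and whether a policy that does not know the rates can achieve the same bound.

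\end{document}
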